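# The Exact Exponential Cost of the $\ell_1$ Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy (LARS–Lasso) method takes one step for each linear piece of the $\ell_1$ regularization path. We determine the exponential growth rate of the worst-case number of steps in three settings.

(i) For matrices with $d$ columns whose Gram matrix has condition number at most a fixed $\kappa>1$, it is $2^{(\frac{\kappa-1}{\kappa+1})^2d+O(\log^2d)}$. If $\kappa$ grows with $d$, the base exceeds $2$ only when $\kappa$ is exponential in $d$, and $\kappa=2^{O(d)}$ suffices for base $3$.

(ii) Fix $\delta\in(0,1)$ and suppose the restricted isometry constant of order $\lceil 4k/(1-\delta^2)\rceil$ is at most $\delta$. For arbitrary observations, the method stopped when the support first exceeds $k$ takes $\beta^{k+o(k)}$ steps in the worst case, where $\beta=(1+\beta)^{\delta^2}$. Here we assume $d\ge k/(1-\delta^2)$ and $\log^2d=o(k)$.

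(iii) For noiseless observations of an $s$-sparse signal, with restricted isometry constant of order $\lceil(s+1)/(1-\delta^2)\rceil$ at most a fixed $\delta$, it is $2^{\delta^2s/(1-\delta^2)+O(\log^2s)}$ for every $d\ge s/(1-\delta^2)$.

All three upper bounds follow from one decomposition of the path, which we obtain by viewing its points as fixed points of the proximal mapping.

## 1. Introduction

Let $U\in\mathbb R^{n\times d}$ be a measurement matrix and $y\in\mathbb R^n$ a vector of observations. Homotopy algorithms for sparse recovery track the solution $x(\lambda)$ of
$$
\min_{x\in\mathbb R^d}\ \tfrac12\|Ux-y\|_2^2+\lambda\|x\|_1 \tag{1}
$$
as $\lambda$ decreases. The homotopy proximal mapping (HPM) algorithm of Yang et al. (2014) does so approximately, with one soft-thresholding step for each value of $\lambda$. Its rate of convergence is an explicit function of the restricted isometry (RIP) constants of $U$. Its practical version needs no estimate of the noise and simply stops when the support becomes too large.

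The exact homotopy method (Osborne et al., 2000; Efron et al., 2004) follows the piecewise linear path $x(\lambda)$ one piece at a time. There are at most $d+1$ pieces for orthonormal columns, and there can be $(3^d+1)/2$ in general (Mairal and Yu, 2012). We ask for the exact method what Yang et al. asked for HPM: how does its cost depend on the quality of $U$? We find the growth rate in three settings.

**Setting I: arbitrary observations, bounded condition number.** Suppose $U^\top U$ has condition number at most $\kappa$, and put $\delta=(\kappa-1)/(\kappa+1)$. The largest possible number $N$ of pieces satisfies
$$
\delta^2d-1\ \le\ \log_2N\ \le\ \delta^2d+\log_2\kappa+O(\log^2d).
$$
In addition, $N\ge3^j2^{d-1-j}$ whenever $j<d$ and $\kappa\ge2^{15j+8}d$. The base of the exponential therefore rises from $1$ to $2$ as $\kappa$ ranges over the constants. It stays at $2$ for all diverging subexponential $\kappa$, and it reaches $3$ at $\kappa=2^{O(d)}$.

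**Setting II: arbitrary observations, RIP, early stopping.** Fix $\delta\in(0,1)$ and suppose $\delta_K\le\delta$ for $K=\lceil4k/(1-\delta^2)\rceil$. Stop the method when the support first exceeds $k$. For $d\ge k/(1-\delta^2)$, the worst-case number of steps satisfies
$$
\beta^ke^{-O(\sqrt k)}\ \le\ N\ \le\ \beta^ke^{O(\log^2d)},\qquad\text{where }\beta=(1+\beta)^{\delta^2}.
$$
Nothing is assumed about $y$, so noisy and nearly sparse signals are covered. At $\delta=1/\sqrt2$ the base $\beta$ is the golden ratio.

**Setting III: noiseless observations of a sparse signal.** Fix $\delta\in(0,1)$. Let $y=Ux_*$ with $x_*$ $s$-sparse, and suppose $\delta_K\le\delta$ for $K=\lceil(s+1)/(1-\delta^2)\rceil$. Uniformly in $d\ge s/(1-\delta^2)$, the worst case is
$$
\log_2N=\frac{\delta^2}{1-\delta^2}\,s+O(\log^2s).
$$

One mechanism produces all three rates. A coordinate can enter and leave the support repeatedly only if other coordinates hold it at the threshold. We show that $a$ permanently active coordinates can hold about $a\delta^2/(1-\delta^2)$ others there, and no more. Conversely, the coordinates held in this way can run through all their on/off patterns.

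## 2. Related Work

**Approximate homotopy.** Xiao and Zhang (2013) and Yang et al. (2014) prove global linear convergence of proximal methods with a decreasing regularization parameter, under RIP-type conditions. Yang et al. control the support by counting the large entries of $(U^\top U-I)(x_t-x_*)$. Our Lemma 2 adapts this count to the difference of two points of the exact path.

**Upper bounds for the exact path.** Donoho and Tsaig (2008) show that $s$ steps suffice for noiseless $s$-sparse signals when the mutual coherence is at most about $1/(2s)$. Li and Singer (2018) give a polynomial bound for a fixed $y$ and a Gaussian perturbation of the matrix, with $n\ge d$. Like them, we use the fact that a coordinate which switches within a short interval is close to the threshold throughout that interval. Our bounds involve no randomness.

**Lower bounds.** Exponential examples for pivoting methods go back to Klee and Minty (1972). Murty (1978) and Fathi (1979) gave examples for linear complementarity, and Gärtner et al. (2012) for support vector machines. The Lasso example of Mairal and Yu (2012) uses columns of rapidly decreasing norm, and Sharma (2026) gives a version with polynomial bit length. Our constructions start from Murty's triangular matrix, read as an iterated tent map as in Telgarsky (2016). What we add is an embedding with optimal conditioning and a way to cap the support.

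**Recovery conditions.** Cai and Zhang (2014) prove that $\delta_{ts}<\sqrt{(t-1)/t}$ is a sharp condition for $\ell_1$ recovery when $t\ge4/3$. The hypothesis of Setting III reads $\delta^2\le1-(s+1)/K$, which is their inequality with $s+1$ in place of $s$.

We are not aware of an earlier determination of the base of the exponential in any of the three settings.

## 3. Upper Bounds

### 3.1 Notations and Definitions

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $[u]_+=\max(u,0)$. We write $C$ for universal constants and $C_\delta$ for constants depending only on $\delta$. Put $E=U^\top U-I$.

**Definition 1.** The RIP constant $\delta_K$ is the largest spectral norm of a principal submatrix of $E$ with at most $K$ rows. In particular, $\delta_K=\delta_d$ for $K>d$.

Thus $\delta_K\le\delta$ implies
$$
\|(Eh)_T\|\le\delta\|h\|\qquad\text{whenever }\operatorname{supp}h\subseteq T,\ |T|\le K. \tag{2}
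$$
For $\delta\in(0,1)$, let $\rho=\delta^2/(1-\delta^2)$ and let $\beta>1$ be the unique solution of $\beta=(1+1/\beta)^\rho$. Equivalently, $\beta=(1+\beta)^{\delta^2}$.

**Definition 2.** $N_k(U,y)$ is the number of distinct sign vectors of $k$-sparse solutions of (1), over all $\lambda>0$. We put $N(U,y)=N_d(U,y)$.

**Remark 1.** When solutions are unique, each sign vector occupies an interval of $\lambda$ on which the path is affine (Mairal and Yu, 2012). We call this interval a *piece* if it has positive length. Our upper bounds count all sign vectors, and our lower bounds count only pieces.

### 3.2 Main Results

**Theorem 1.** *Suppose $U^\top U$ has condition number at most $\kappa$, where $1<\kappa<\infty$, and let $\delta=(\kappa-1)/(\kappa+1)$. For every $y$,*
$$
\log_2N(U,y)\le\delta^2d+\log_2\kappa+C\log^2d .
$$

**Theorem 2.** *Let $\delta\in(0,1)$ and $k\ge1$. Suppose $\delta_K\le\delta$ for $K=\lceil4k/(1-\delta^2)\rceil$. For every $y$,*
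$$
N_k(U,y)\le\beta^k\exp(C_\delta\log^2d).
$$

**Theorem 3.** *Let $\delta\in(0,1)$ and $s\ge2$. Suppose $\delta_K\le\delta$ for $K=\lceil(s+1)/(1-\delta^2)\rceil$. For every $s$-sparse $x_*$,*
$$
\log_2N(U,Ux_*)\le\rho(s+1)+C\log^2K .
$$

**Remark 2.** Theorem 2 counts the $k$-sparse sign vectors on the entire path, including those that appear after the support has exceeded $k$. In particular, it bounds the number of steps of the stopped method. The trivial bound is $\sum_{l\le k}2^l\binom dl$.

### 3.3 A Decomposition of the Path

In this subsection we assume the hypotheses of Theorem 2. All solutions of (1) at a given $\lambda$ have the same image $Ux$. Since $\delta_{2k}<1$, at most one of them is $k$-sparse. Let $X$ be a nonempty finite set of parameters at which a $k$-sparse solution $x(\lambda)$ exists.

Optimality says that $x(\lambda)$ is a fixed point of the HPM update:
$$
x(\lambda)=S_\lambda(f(\lambda)),\qquad f(\lambda)=U^\top y-Ex(\lambda),
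$$
where $S_\lambda(u)=[u-\lambda]_+-[-u-\lambda]_+$ acts entrywise. A *signed index* is a pair $\nu=(i,\sigma)$ with $\sigma=\pm1$. Put
$$
\phi_\nu(\lambda)=\sigma f_i(\lambda)-\lambda .
$$
We call $\nu$ *active* if $\phi_\nu(\lambda)>0$, which is the same as $\sigma x_i(\lambda)>0$. Define:

- $B(X)$, the signed indices that are active at every point of $X$;
- $Z(X)$, the signed indices that are active at some but not all points of $X$;
- $T(X)\subseteq\{1,\dots,d\}$, the union of the supports of $x(\lambda)$ over $\lambda\in X$.

The key step is the following proposition.

**Proposition 1.** *Let $r=\delta^2|T(X)|+1$. Then $X$ is a union of at most $P=(d/(1-\delta))^C$ nonempty sets $Y$, each satisfying*
$$
|Z(Y)|\le\tfrac12\big(|Z(X)|+r\big).
$$

We need three lemmas. Set
$$
\Lambda=\frac{\sqrt d}{1-\delta},\qquad\eta=\frac1{4d},\qquad\zeta=\frac{\eta}{10\Lambda}.
$$
For distinct $\lambda,\lambda'\in X$, consider the difference quotients
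$$
h=\frac{x(\lambda')-x(\lambda)}{\lambda'-\lambda},\qquad g=\frac{f(\lambda')-f(\lambda)}{\lambda'-\lambda}=-Eh .
$$
The difference quotient of $\phi_\nu$ is $p_\nu=\sigma g_i-1$. Since $S_\lambda(u)$ is $1$-Lipschitz in each of $u$ and $\lambda$,
$$
|h_i|\le|g_i|+1. \tag{3}
$$

**Lemma 1.** *Every $\phi_\nu$ is $\Lambda$-Lipschitz on $X$.*

*Proof.* Applying (3) and (2) on $\operatorname{supp}h$ gives $\|h\|\le\delta\|h\|+\sqrt d$, so $\|h\|\le\Lambda$. Applying (2) on $\operatorname{supp}h\cup\{i\}$ gives $|p_\nu|\le\delta\Lambda+1\le\Lambda$. ∎

Call $\nu$ *pinned* for $(\lambda,\lambda')$ if both $|\phi_\nu(\lambda)|$ and $|\phi_\nu(\lambda')|$ are at most $\eta|\lambda'-\lambda|$.

**Lemma 2.** *For distinct $\lambda,\lambda'\in X$, at most $r$ elements of $Z(X)$ are pinned.*

*Proof.* If $\nu=(i,\sigma)$ is pinned, then $|p_\nu|\le2\eta$. The two quotients $p_{(i,\pm1)}$ sum to $-2$, so at most one sign is pinned for each $i$. Let $J\subseteq T(X)$ be the set of indices underlying the pinned elements of $Z(X)$.

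For $i\in J$ we have $|g_i|\ge1-2\eta$. We also have $|h_i|\le2\eta$, because $|x_i|=[|f_i|-\lambda]_+\le|\phi_\nu|$ at both parameters. Hence
$$
g_i^2-\delta^2h_i^2\ge1-4\eta\qquad(i\in J).
$$
For every $i$, (3) gives
$$
g_i^2-\delta^2h_i^2\ge\min_{u\ge0}\big(u^2-\delta^2(u+1)^2\big)=-\rho .
$$
By (2), these terms have a nonpositive sum over any set of at most $K$ indices containing $\operatorname{supp}h$.

If $|\operatorname{supp}h\cup J|>K$, sum over a $K$-element subset containing $\operatorname{supp}h$. This gives $(K-2k)/2\le2\rho k$, which contradicts $K\ge4k(1+\rho)$. We may therefore sum over all of $\operatorname{supp}h\cup J\subseteq T(X)$, and obtain
$$
(1-4\eta)|J|\le\rho\big(|T(X)|-|J|\big).
$$
Since $4\eta|J|\le1$ and $\rho/(1+\rho)=\delta^2$, it follows that $|J|\le r$. ∎

The points of $X$ may occupy arbitrarily many length scales. The next lemma disposes of a whole range of scales at once.

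**Lemma 3.** *Let $\lambda_0\in X$ and $a_\nu=\phi_\nu(\lambda_0)$. Let $Y\subseteq X$ be nonempty and lie strictly on one side of $\lambda_0$. Suppose each $\nu$ is of one of two kinds:*

- *far: $|a_\nu|>\Lambda|\lambda-\lambda_0|$ for all $\lambda\in Y$;*
- *near: $|a_\nu|\le\zeta|\lambda-\lambda_0|$ for all $\lambda\in Y$.*

*Then $|Z(Y)|\le r$.*

*Proof.* For $\lambda_0+\tau\in Y$, let $h^\tau,g^\tau,p^\tau$ be the quotients between $\lambda_0$ and $\lambda_0+\tau$. Then $h_i^\tau=F_i^\tau(g_i^\tau)$, where
$$
F_i^\tau(u)=\frac{S_{\lambda_0+\tau}(f_i(\lambda_0)+\tau u)-x_i(\lambda_0)}{\tau}
=\sum_{\sigma=\pm1}\sigma\,\frac{[a_{(i,\sigma)}+\tau(\sigma u-1)]_+-[a_{(i,\sigma)}]_+}{\tau}.
$$
The first expression shows that $F_i^\tau$ is $1$-Lipschitz.

Suppose $|\sigma u-1|\le\Lambda$ for both signs, which holds for every $u=g_i^{\tau}$ by Lemma 1. The summand of a far index then does not depend on $\tau$. The summand of a near index is within $2\zeta$ of $\sigma[\tau(\sigma u-1)]_+/\tau$, which depends on $\tau$ only through its sign. So $|F_i^\tau(u)-F_i^{\tau'}(u)|\le8\zeta$ for any two points $\lambda_0+\tau$ and $\lambda_0+\tau'$ of $Y$.

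The vector $h^\tau-h^{\tau'}$ is $3k$-sparse, so (2) gives
$$
\|h^\tau-h^{\tau'}\|\le\delta\|h^\tau-h^{\tau'}\|+8\zeta\sqrt d .
$$
Thus $\|h^\tau-h^{\tau'}\|\le8\zeta\Lambda$. Using (2) again, with $3k+1\le K$, we get $|p_\nu^\tau-p_\nu^{\tau'}|\le8\zeta\Lambda$ for all $\nu$.

Now let $\nu\in Z(Y)$. It is near, since by Lemma 1 a far index keeps the sign of $a_\nu$ on $Y$. The quantity
$$
\phi_\nu(\lambda_0+\tau)/\tau=a_\nu/\tau+p_\nu^\tau
$$
varies over $Y$ by at most $2\zeta+8\zeta\Lambda\le\eta$. It takes both a nonnegative and a nonpositive value, so its modulus is at most $\eta$ throughout $Y$. Hence, for any fixed $\lambda\in Y$, all of $Z(Y)$ is pinned for $(\lambda_0,\lambda)$. Lemma 2 completes the proof. ∎

*Proof of Proposition 1.* If $|Z(X)|\le r$, take $Y=X$. Otherwise, call $Y\subseteq X$ *heavy* if $|Z(Y)|>(|Z(X)|+r)/2$, and *light* if not. If $Y$ and $Y'$ are heavy, then $|Z(Y)\cap Z(Y')|>r$, because both sets lie in $Z(X)$.

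The set $X$ is heavy and singletons are light. Choose a heavy set $Y_0$ of minimal diameter $\ell>0$, and fix $\lambda_0\in Y_0$. We cover $X$ by three kinds of light sets.

*The centre.* The points within distance $\ell/\zeta$ of $\lambda_0$ are covered by $\lceil4/\zeta\rceil$ sets of diameter at most $\ell/2$. These are light by minimality.

*Shells.* For $\tau\ge\ell/\zeta$, let $Y$ consist of the points of $X$ on one side of $\lambda_0$ whose distance from $\lambda_0$ lies in $[\tau,(1+\zeta)\tau]$. Both $Y$ and $Y_0$ have diameter at most $\zeta\tau$. By Lemma 1, each $\nu\in Z(Y)\cap Z(Y_0)$ satisfies $|\phi_\nu|\le\Lambda\zeta\tau\le\eta\tau$ on $Y\cup Y_0$. It is therefore pinned for $(\lambda_0,\lambda)$ for any $\lambda\in Y$. By Lemma 2 there are at most $r$ such $\nu$, so $Y$ is light.

Call a distance *critical* if it lies in $[|a_\nu|/\Lambda,\ |a_\nu|/\zeta]$ for some $\nu$ with $a_\nu=\phi_\nu(\lambda_0)\neq0$. The points at a critical distance of at least $\ell/\zeta$ are covered by $4d\lceil(2/\zeta)\ln(\Lambda/\zeta)\rceil$ shells.

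*Gaps.* The remaining positive distances form at most $2d+1$ intervals. On each side of $\lambda_0$, the points whose distance lies in one such interval satisfy the hypothesis of Lemma 3. They therefore form a light set.

The total number of sets is $O(d\zeta^{-1}\ln(\Lambda/\zeta))$, which is at most $(d/(1-\delta))^C$. ∎

### 3.4 Proof of Theorem 1

We use a property of the residual, which is proved in Appendix A. For any solution $x(\lambda)$, let
$$
\theta(\lambda)=(y-Ux(\lambda))/\lambda,\qquad z(\lambda)=U^\top\theta(\lambda)\in\partial\|x(\lambda)\|_1 .
$$

**Lemma 4.** *The map $\theta$ is continuous. If $\|\theta(\lambda)\|^2\le A$ for all $\lambda$, then for every $\epsilon>0$ the half-line $(0,\infty)$ splits into at most $A/\epsilon^2+1$ intervals, within each of which $\|\theta(\lambda)-\theta(\lambda')\|<\epsilon$.*

*Proof of Theorem 1.* Rescaling $U$ does not change $N(U,y)$.

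Suppose first that $\kappa\le d$, and scale $U$ so that $\|E\|\le\delta$. Section 3.3 then applies with $k=d$. Since $1/(1-\delta)=(\kappa+1)/2\le d$, we have $P\le d^{C}$. Let $X$ contain one parameter for each sign vector, and apply Proposition 1 recursively.

The quantity $|Z|-\delta^2d-1$ is initially at most $2d$, and each round replaces it by at most half its value. After $\lceil\log_22d\rceil$ rounds, every set has $|Z|\le\delta^2d+2$. A set carries at most $2^{|Z|}$ sign vectors, so
$$
N(U,y)\le P^{\lceil\log_22d\rceil}\,2^{\delta^2d+2}.
$$

Now suppose $\kappa>d$, and scale $U$ so that its least singular value is $1$. Projecting $y$ onto the range of $U$ leaves the path unchanged and ensures $\|\theta\|^2\le\|z\|^2\le d$. Apply Lemma 4 with $\epsilon=2/\sqrt\kappa$. The columns have norm at most $\sqrt\kappa$, so within one interval no $z_i$ takes both values $\pm1$. Hence
$$
N(U,y)\le2^d(d\kappa/4+1).
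$$
This suffices, because $\delta^2d\ge d-4$ when $\kappa>d$. ∎

### 3.5 Proof of Theorem 2

Let $X$ contain one parameter for each $k$-sparse sign vector. For nonempty $Y\subseteq X$, define
$$
\Delta(Y)=|Z(Y)|-\rho|B(Y)|-(1+\rho).
$$
Since $|T(Y)|\le|B(Y)|+|Z(Y)|$, we have
$$
|Z(Y)|-\delta^2|T(Y)|-1\ge(1-\delta^2)\Delta(Y).
$$
Passing to a subset can only enlarge $B$. Hence each set $Y'$ produced from $Y$ by Proposition 1 satisfies
$$
\Delta(Y')\le\frac{1+\delta^2}{2}\,\Delta(Y).
$$
Initially $\Delta\le2d$. After $\lceil2\ln(2d)/(1-\delta^2)\rceil$ rounds we have at most $\exp(C_\delta\log^2d)$ sets, each satisfying
$$
|Z|\le\rho(|B|+1)+2 .
$$

Within one such set, a sign vector is determined by its active elements of $Z$, and there are at most $k-|B|$ of these. The number of sign vectors in the set is therefore at most
$$
\sum_{l\le k-|B|}\binom{|Z|}{l}\le\beta^{k-|B|}(1+1/\beta)^{|Z|}\le4\beta^{k+1},
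$$
where we used $(1+1/\beta)^\rho=\beta$. ∎

### 3.6 Proof of Theorem 3

Let $S\supseteq\operatorname{supp}x_*$ have $s$ elements, and define
$$
R(\lambda)=S\cup\{i:|z_i(\lambda)|=1\},\qquad R'(\lambda)=S\cup\{i:|z_i(\lambda)|>1-\tfrac1{2K}\}.
$$
The vector $h=(x_*-x(\lambda))/\lambda$ is supported on $R(\lambda)$. It satisfies $\theta=Uh$ and $Eh=z-h$.

**Proposition 2.** *$|R'(\lambda)|<K$ for all $\lambda>0$.*

*Proof.* Suppose $|R(\lambda)|<K\le|R'(\lambda)|$, and choose $R(\lambda)\subseteq T\subseteq R'(\lambda)$ with $|T|=K$. By (2),
$$
\sum_{i\in T}\big[(z_i-h_i)^2-\delta^2h_i^2\big]\le0 .
$$
A term with $i\in S$ is at least $-\rho z_i^2\ge-\rho$. For $i\notin S$ we have $z_ih_i\le0$, so the term is at least $z_i^2>1-1/K$. Thus $K-s-1<\rho s$, which contradicts $K\ge(s+1)(1+\rho)$.

It follows that $\{\lambda:|R(\lambda)|<K\}=\{\lambda:|R'(\lambda)|<K\}$. By continuity of $z$, the first set is open and the second is closed in $(0,\infty)$. They contain all large $\lambda$, so they equal $(0,\infty)$. ∎

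*Proof of Theorem 3.* By Proposition 2, the columns in $R(\lambda)$ are independent, so the solution is unique. Moreover,
$$
(1-\delta)\|h\|^2\le\|\theta\|^2=h^\top z\le\sqrt K\|h\|,
$$
which gives $\|\theta\|^2\le K/(1-\delta)\le2K^2$.

The columns have norm at most $\sqrt2$. Lemma 4 therefore provides $O(K^4)$ intervals within which any two values of each $z_i$ differ by less than $1/(2K)$. Fix $\lambda_0$ in one of them. Throughout that interval, $x(\lambda)$ is supported on $R'(\lambda_0)$, so it solves (1) restricted to those columns.

The restricted problem has fewer than $K$ columns. Its Gram matrix has condition number at most $(1+\delta)/(1-\delta)\le4K$. Apply Theorem 1 to it and use $\delta^2K\le\rho(s+1)+1$. ∎

## 4. Matching Lower Bounds

### 4.1 Main Results

**Theorem 4.** *Let $\kappa>1$ and $\delta=(\kappa-1)/(\kappa+1)$. There are $U\in\mathbb R^{d\times d}$ and $y$ such that $U^\top U$ has condition number at most $\kappa$ and the path has at least $2^{\delta^2d-1}$ pieces. If $0\le j<d$ and $\kappa\ge2^{15j+8}d$, there is such an instance with at least $3^j2^{d-1-j}$ pieces.*

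**Theorem 5.** *Let $\delta\in(0,1)$, $k\ge1$ and $d\ge k/(1-\delta^2)$. There are $U\in\mathbb R^{d\times d}$ with $\delta_d\le\delta$ and $y$ such that, as $\lambda$ decreases, the path has at least $\beta^ke^{-C_\delta\sqrt k}$ pieces before its support first exceeds $k$.*

**Theorem 6.** *Let $\delta\in(0,1)$, $s\ge2$ and $d\ge s/(1-\delta^2)$. There are $U\in\mathbb R^{d\times d}$ with $\delta_d\le\delta$ and an $s$-sparse $x_*$ such that the path for $y=Ux_*$ has at least $2^{\rho(s-1)-1}$ pieces.*

**Remark 3.** The examples in Theorems 5 and 6 use at most $K$ columns, with $K$ as in Theorems 2 and 3 respectively. They are padded to dimension $d$ by a direct sum with an identity matrix. Any matrix with $\delta_K\le\delta$ can replace the identity, since the added columns are orthogonal to every residual. The hypotheses of Theorems 2 and 3 are then met with $n=O(\delta^{-2}K\log d)$ rows.

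**Remark 4.** Take $\delta=1/4$ in Theorem 6. By Theorem 1 of Yang et al. (2014), HPM with their parameters converges on this instance at rate $(2+\sqrt2)/4<0.86$. The exact method needs at least $2^{(s-16)/15}$ steps.

### 4.2 An Embedding

Let $M$ be a symmetric $m\times m$ matrix with $\|M-I\|\le1/4$. Let $c(t)=c_0+tc_1$ satisfy $\|c(t)\|\le1/2$ on $[0,3]$. Given $0\le j\le m$ and weights $\omega_1,\dots,\omega_j\in(0,1]$, define
$$
\xi(t)=\arg\min\Big\{\tfrac12\xi^\top M\xi-c(t)^\top\xi+\sum_{i\le j}\omega_i|\xi_i|\ :\ \xi_i\ge0\text{ for }i>j\Big\}. \tag{4}
$$

We embed (4) in (1) with the help of $a\ge1$ further variables $w\in\mathbb R^a$. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_j,1,\dots,1)$. Let $v$ be $c_0$ plus the indicator vector of $\{j+1,\dots,m\}$. Put
$$
\delta_0^2=\frac m{a+m},\qquad H=I-\frac{\delta_0^2}{a}\mathbf 1\mathbf 1^\top,\qquad\bar w=w+\frac{v^\top u}{a}\mathbf 1,
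$$
$$
Q(w,u)=\bar w^\top H\bar w+u^\top Mu .
$$
Choose a square matrix $U$ with $\|U(w,\Omega u)\|^2=Q(w,u)$. Let $u_*=M^{-1}c_1$ and $y=U(\Gamma\mathbf 1,\Omega u_*)$, where $\Gamma>0$.

**Proposition 3.**

*(a) For $\lambda\ge1/3$, put*
$$
u=\lambda\,\xi(1/\lambda),\qquad w=\Big(\Gamma+\frac{v^\top(u_*-u)}a-\frac{\lambda}{1-\delta_0^2}\Big)\mathbf 1 .
$$
*If $w\ge0$, then $(w,\Omega u)$ is the unique solution of (1). For large $\Gamma$, this holds on all of $[1/3,1]$.*

*(b) If $j=0$, $M\to I$ and $c_0\to0$, then $\|U^\top U-I\|\to\delta_0$. Also, $\delta_0<\delta$ exactly when $m<\rho a$.*

*Proof.* (a) Optimality in (4) gives $\xi^\top M\xi\le c^\top\xi$. Hence $\|\xi\|\le2/3$ and $\|M\xi-c\|<2$. Each constraint $\xi_i\ge0$ can therefore be replaced by the penalty $|\xi_i|-\xi_i$ without changing the minimizer.

The objective of (1) is
$$
\tfrac12Q(w-\Gamma\mathbf 1,u-u_*)+\lambda\|w\|_1+\lambda\|\Omega u\|_1 .
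$$
Replace $\|w\|_1$ by its lower bound $\mathbf 1^\top w=\mathbf 1^\top\bar w-v^\top u$. The problem then separates in $\bar w$ and $u$. The part in $u/\lambda$ is the penalized form of (4) at $t=1/\lambda$. The part in $\bar w$ gives the stated $w$, since $H\mathbf 1=(1-\delta_0^2)\mathbf 1$. If $w\ge0$, the lower bound is attained at this point, so it solves (1). It is unique because $Q$ is positive definite.

(b) In the limit $v=\mathbf 1$. Then $U^\top U-I$ vanishes on the orthogonal complement of $(\mathbf 1/\sqrt a,0)$ and $(0,\mathbf 1/\sqrt m)$. In the basis formed by these two vectors it equals
$$
\delta_0\begin{pmatrix}-\delta_0&\sqrt{1-\delta_0^2}\\ \sqrt{1-\delta_0^2}&\delta_0\end{pmatrix},
$$
which is $\delta_0$ times a reflection. The last claim is immediate from the definition of $\delta_0$. ∎

The next two lemmas supply the instances of (4). They are proved in Appendices B and C.

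**Lemma 5.** *Let $m\ge1$, $0\le j\le m$ and $0<\epsilon\le1/20$. There is an instance of (4) with $\omega_i=\frac14(\epsilon/8)^i$, $\|M-I\|\le5\epsilon$ and $\|c(t)\|\le3\epsilon$ on $[0,3]$, in which each of the $3^j2^{m-j}$ feasible sign vectors occurs on an open subinterval of $(1,3)$.*

**Lemma 6.** *Let $q\ge1$ and $0\le W\le q$ be integers, and put $b=\lceil\sqrt q\rceil$ and $m=q+\lfloor q/b\rfloor$. There are instances of (4) with $j=0$, with $M$ arbitrarily close to $I$ and $c_0,c_1$ arbitrarily small, such that:*

1. *$\xi(t)=0$ on $[0,1]$;*
2. *$\xi(t)$ has at most $W+3b+1$ nonzero entries on $[0,3]$;*
3. *at least $\binom qW$ supports occur on open subintervals of $(1,3)$.*

### 4.3 Proof of Theorem 4

For the first claim, take $m=\lceil\delta^2d\rceil-1$ and $a=d-m$, so that $\delta_0<\delta$. If $m=0$ the claim is trivial. Otherwise apply Proposition 3 to Lemma 5 with $j=0$ and small $\epsilon$. This gives $\|U^\top U-I\|\le\delta$ and at least $2^m$ pieces.

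For the second claim, take $a=1$, $m=d-1$ and $\epsilon=1/20$. The path has at least $3^j2^{d-1-j}$ pieces. Here
$$
Q=(w+v^\top u)^2/d+u^\top Mu,\qquad\|v\|^2\le(\sqrt{d-1}+0.15)^2\le1.03\,d .
$$
Using $(p+p')^2\le2p^2+2p'^2$ in both directions, we get
$$
\frac{w^2+\|u\|^2}{4d}\le Q(w,u)\le4(w^2+\|u\|^2).
$$
The change of variables by $\Omega$ multiplies the condition number by at most $16\cdot160^{2j}$. So $U^\top U$ has condition number at most $2^{15j+8}d$. ∎

### 4.4 Proof of Theorem 5

We may assume that $k$ is large in terms of $\delta$. Let $\pi=1/(1+\beta)$, and choose
$$
a=\Big\lfloor\frac k{1+\rho\pi}\Big\rfloor,\qquad q=\lfloor\rho a-\sqrt{\rho a}\rfloor-1,\qquad W=k-a-3\lceil\sqrt q\rceil-1 .
$$
Then $W=\pi q+O(\sqrt k)$, with a constant depending on $\delta$, and $m\le q+\sqrt q<\rho a$. Apply Proposition 3 to Lemma 6. We get $\|U^\top U-I\|\le\delta$ with $a+m\le k/(1-\delta^2)$ columns, and we pad as in Remark 3.

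For $\lambda\ge1$ we have $u=0$. The formula in Proposition 3 is valid up to the value of $\lambda$ at which $w=0$, and for larger $\lambda$ the solution is zero. Hence the support has size at most $a+W+3b+1=k$ for all $\lambda\ge1/3$.

This part of the path has at least $\binom qW$ pieces. The binary entropy of $\pi$, in nats, is
$$
\ln(1+\beta)-(1-\pi)\ln\beta=(1/\rho+\pi)\ln\beta .
$$
By Stirling's formula,
$$
\ln\binom qW=q(1/\rho+\pi)\ln\beta+O(\sqrt k)=k\ln\beta+O(\sqrt k).\qquad∎
$$

### 4.5 Proof of Theorem 6

Take $a=s-1$ and $m=\lceil\rho a\rceil-1$. We may assume $m\ge1$. Use Lemma 5 with $j=0$. The vector $u_*$ is not sparse, so we let one further variable $u_0$ carry it. Define $U$ by
$$
\|U(w,u,u_0)\|^2=\bar w^\top H\bar w+(u+4u_0u_*)^\top M(u+4u_0u_*)+u_0^2,
$$
and let $x_*=(\Gamma\mathbf 1,0,1/4)$, which is $s$-sparse. As $\epsilon\to0$ we have $u_*\to0$, so $\|U^\top U-I\|\to\delta_0<\delta$.

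On the subspace $u_0=0$, the objective is that of Proposition 3, up to a constant and a shift of $\Gamma$. At its minimizer, the derivative of the quadratic term in $u_0$ is
$$
4u_*^\top M(u-u_*)-1/4 .
$$
For small $\epsilon$ this has modulus less than $1/3$, uniformly over $\lambda\in[1/3,1]$. The same point therefore solves the full problem, and the path has at least $2^m$ pieces. There are $s+m\le s/(1-\delta^2)$ columns, and we pad as before. ∎

## 5. Conclusions

We have determined the base of the exponential in the worst-case cost of the exact homotopy method. For fixed $\delta$, it is $2^{\delta^2}$ per column under a condition number bound, and $2^{\delta^2/(1-\delta^2)}$ per nonzero entry in noiseless recovery under RIP. With early stopping under RIP and $\log^2d=o(k)$, it is $\beta$ per selected variable.

Three questions remain open. We do not know whether the quasi-polynomial factors in the upper bounds are necessary. We have not optimized the RIP order in Theorem 2. Finally, when $\kappa=2^{\alpha d}$ for a small constant $\alpha>0$, our bounds give the base only as $2+\Theta(\alpha)$.

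## Appendix A. Proof of Lemma 4

Let $\mathcal P=\{\theta:\|U^\top\theta\|_\infty\le1\}$. For $\theta'\in\mathcal P$,
$$
\langle y/\lambda-\theta,\theta'-\theta\rangle=\langle x,U^\top\theta'-z\rangle/\lambda\le0 .
$$
So $\theta(\lambda)$ is the projection of $y/\lambda$ onto $\mathcal P$, and it is continuous.

Let $0<t_1<t_2$ and $\theta_l=\theta(1/t_l)$. Adding the two projection inequalities gives $\langle y,\theta_2-\theta_1\rangle\ge0$. The inequality at $t_1$ then gives $\langle\theta_1,\theta_2-\theta_1\rangle\ge0$, that is,
$$
\|\theta_2-\theta_1\|^2\le\|\theta_2\|^2-\|\theta_1\|^2 .
$$
Thus $\|\theta\|^2$ is monotone, and the preimages of $[l\epsilon^2,(l+1)\epsilon^2)$ for $l=0,1,\dots$ are the required intervals. ∎

## Appendix B. Proof of Lemma 5

We first describe a symmetrization that is also used in Appendix C. Let $L$ be strictly lower triangular, let $r(t)$ be an affine vector function, and let $D=\operatorname{diag}(\epsilon,\dots,\epsilon^m)$. Put
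$$
M=I+DLD^{-1}+D^{-1}L^\top D,\qquad c(t)=Dr(t).
$$
Let $\chi=D^{-1}\xi$ and $\varphi=D^{-1}(c-(M-I)\xi)$. The optimality conditions of (4) become
$$
\varphi=r(t)-(L+D^{-2}L^\top D^2)\chi,\qquad
\chi_i=\begin{cases}S_{\omega_i/\epsilon^i}(\varphi_i),&i\le j,\\ [\varphi_i]_+,&i>j.\end{cases} \tag{5}
$$
These quantities are continuous in $t$, because (4) is strongly convex.

**The instance.** Let $\alpha_i=8^{-i}$, let $L_{il}=2$ for all $l<i$, and put
$$
r_i(t)=t-2+\sum_{j<l<i}\alpha_l/4 .
$$
Then $\|M-I\|\le4\epsilon/(1-\epsilon)\le5\epsilon$ and $\|c(t)\|\le3\epsilon$ on $[0,3]$. Write $e_i=2\sum_{l>i}\epsilon^{2(l-i)}\chi_l$. Subtracting consecutive rows of (5) gives
$$
\varphi_1=t-2-e_1,\qquad\varphi_{i+1}=\Theta_i(\varphi_i)+e_i-e_{i+1},
$$
where
$$
\Theta_i(u)=\begin{cases}u-2S_{\alpha_i/4}(u),&i\le j,\\ \alpha_i/4-|u|,&i>j.\end{cases}
$$
In both cases $|\Theta_i(u)|\le\max(|u|,\alpha_i)$.

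**The error terms.** Fix $i$ and $t$, and let
$$
\mu=\max\big(\alpha_i,\ \max_{l\ge i}2^{i-l}|\varphi_l|\big).
$$
Since $|\chi_l|\le|\varphi_l|$, we have $|e_l|\le5\epsilon^22^{l-i}\mu$ for $l\ge i$. Hence
$$
|\varphi_{l+1}|\le(1+15\epsilon^2)2^{l-i}\mu<2^{l+1-i}\mu\qquad(i\le l<m).
$$
So the maximum is not attained at any $l>i$, and $\mu=\max(\alpha_i,|\varphi_i|)$. In particular,
$$
|\varphi_i|\le\alpha_i\quad\Longrightarrow\quad|e_i-e_{i+1}|\le15\epsilon^2\alpha_i<\alpha_{i+1}. \tag{6}
$$

**The induction.** We claim the following for each $i$ and each feasible sign vector of $(\chi_1,\dots,\chi_{i-1})$. There is an open subinterval of $(1,3)$ on which that sign vector holds, and on which $\varphi_i$ takes values both above $\alpha_i$ and below $-\alpha_i$.

For $i=1$ this follows from $|e_1|\le\max(\alpha_1,|\varphi_1|)/80$, by taking $t$ near $1$ and near $3$.

Given such an interval for $i$, cut $[-\alpha_i,\alpha_i]$ into branches: at $\pm\alpha_i/4$ if $i\le j$, and at $0$ if $i>j$. The interiors of the branches correspond to the feasible signs of $\chi_i$. By continuity, each branch is traversed from end to end on some subinterval, with $\varphi_i$ strictly inside the branch in between.

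At the two ends of a branch, $\Theta_i$ has opposite signs and modulus at least $2\alpha_{i+1}$. By (6), $\varphi_{i+1}$ takes values above $\alpha_{i+1}$ and below $-\alpha_{i+1}$ on that subinterval. This proves the claim for $i+1$. The branches at $i=m$ then give all feasible sign vectors. ∎

## Appendix C. Proof of Lemma 6

**A triangular system.** Let $\gamma=1/(8q)$. Define main units $\varphi_1,\dots,\varphi_q$, and a guard unit $\psi_i$ for each multiple $i\le q$ of $b$, by
$$
\varphi_1=t-2,\qquad\psi_i=\sum_{l\le i}\gamma^{-l}[\varphi_l]_+-W-\tfrac12,\qquad\varphi_{i+1}=\gamma^i-|\varphi_i|-g_i .
$$
Here $g_i=[\psi_i]_+$ if $b$ divides $i$, and $g_i=0$ otherwise. Since $-|u|=u-2[u]_+$, the vector $\Phi$ of all $m$ units satisfies
$$
\Phi=r(t)-L[\Phi]_+
$$
for an affine $r$ and a strictly lower triangular $L$. We verify strict versions of the three properties for this system.

(1) For $t\le1$, induction gives $\varphi_i\le-1+\sum_{l<i}\gamma^l<0$ and $\psi_i=-W-\frac12<0$.

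(2) Fix any $t$. If every main unit is negative, so is every guard. Otherwise let $i$ be the last index with $\varphi_i\ge0$. From $|\varphi_l|+g_l=\gamma^l-\varphi_{l+1}$, backward induction gives
$$
|\varphi_l|+g_l\le2\gamma^l\qquad(l<i).
$$
Consequently $|\varphi_l|\ge(1-2\gamma)\gamma^l$ for every $l\le i-2$ not divisible by $b$.

Let $l_*\ge0$ be the largest multiple of $b$ below $i$. If $l_*>0$, then $\psi_{l_*}\le g_{l_*}\le1/4$. Let $n_1$ count the indices $l<l_*$ not divisible by $b$ for which $\varphi_l\ge0$. Then $(1-2\gamma)n_1\le W+3/4$, so $n_1\le W+1$.

Every other nonnegative unit is a guard, a main unit with index divisible by $b$, or a main unit with index in $(l_*,i]$. Each of these groups has at most $b$ members. So at most $W+3b+1$ units are nonnegative.

(3) Let $\sigma\in\{\pm1\}^q$ have $W$ positive entries. Put $\varphi_{q+1}=0$, define $\varphi_l=\sigma_l(\gamma^l-\varphi_{l+1})$ backwards, and let $t=2+\varphi_1\in(1,3)$. Then
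$$
(1-2\gamma)\gamma^l\le\sigma_l\varphi_l\le(1+2\gamma)\gamma^l,
$$
so every guard is at most $2\gamma W-\frac12<0$. These values therefore solve the system at $t$. No unit vanishes, and the main units have signs $\sigma$.

**Symmetrization.** Apply the symmetrization of Appendix B to $L$ and $r$, and let $\Phi^\epsilon$ be the solution of (5). As $\epsilon\to0$, we have $M\to I$, $c_0,c_1\to0$ and $L_\epsilon:=D^{-2}L^\top D^2\to0$.

By forward substitution, the solution of $\Phi=r-L[\Phi]_+$ is a Lipschitz function of $r$, with a constant $C_L$ depending only on $L$. Hence
$$
\|\Phi^\epsilon-\Phi\|\le C_L\|L_\epsilon\|\,\|\Phi^\epsilon\|,
$$
and $\Phi^\epsilon\to\Phi$ uniformly on $[0,3]$.

Properties (1)–(3) are strict inequalities for continuous functions on compact sets. For (2), the inequality says that the $(W+3b+2)$-th largest unit, if there is one, is negative. All three therefore persist for small $\epsilon$. By continuity in $t$, each support in (3) occurs on an open interval. ∎
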